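# Sharp Frequency-Domain Bounds for Linear Systems with Time-Varying General Distributed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the length $r(t)$ of a distributed delay varies in a bounded interval, its $\mathbb L^2$ gain can exceed every constant-delay gain. We determine the worst-case ratio up to absolute constants. For kernels with a realization of order at most $d$, it is $d^{1/4}$ for measurable delays and $\ln d$ when $t-r(t)$ is nondecreasing. For square-integrable kernels with time–bandwidth product at most $\kappa$, it is $\ln\kappa$ in both cases. The upper bounds hold for matrix kernels of any size on intervals of any length. They yield a sufficient condition for dissipative stabilization that uses only constant-delay frequency responses. For measurable delays, scalar equations with nonzero periodic solutions show that the resulting small-gain thresholds have the optimal order. For nondecreasing $t-r(t)$, optimality is proved for the gain, using matrix kernels and ramp delays.

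## 1. Introduction

Feng *et al.* (2019) studied dissipative stabilization in the presence of terms $\int_{-r(t)}^0\widetilde A(\tau)x(t+\tau)d\tau$, with a square-integrable kernel and an unknown, bounded, measurable $r(\cdot)$. They obtained sufficient matrix inequalities from a Krasovskii functional. Frequency-domain methods served only as a partial check at frozen values of the delay, and the same is true in Feng *et al.* (2022). This leaves a basic question: what do the frozen frequency responses guarantee once the delay moves?

For positive systems, the worst delay is constant (Briat, 2017). Exact stability boundaries are also known for some equations with a varying distributed delay (Malygina, 2008). General estimates, however, use the magnitude of the kernel: its supremum in Bonnet & Partington (2020), its $\mathbb L^1$ norm in the weighted Jensen inequality of Solomon & Fridman (2013), and its $\mathbb L^2$ norm in Feng *et al.* (2019), as Subsection 3.1 shows. These estimates ignore cancellation. For stable scalar systems of order $d$, comparing the $\mathbb L^1$ and $\mathcal H^\infty$ norms costs a factor of order $d$ (Boyd & Doyle, 1987). The frequency-domain theory of Kao & Rantzer (2007) concerns pointwise delays.

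The closest mathematical results come from harmonic analysis, because maximizing over $r(\cdot)$ produces a maximal truncated convolution. Demeter *et al.* (2008) and Nazarov *et al.* (2010), extending Bourgain (1989), bound maximal operators built from smooth dyadic multipliers around $N$ frequencies. For bounded weights that jump $N$ times, their bound is of order $N^{1/2}\ln N$. It is not a bound in terms of the order of a general kernel. Karagulyan (2020), using an example of Demeter (2010), showed that a rearranged trigonometric system attains the logarithm in the Menshov–Rademacher inequality.

The contributions of this paper are the following.

- We bound the time-varying gain by the largest frozen gain times $O(d^{1/4})$ or $O(\ln\kappa)$, and by $O(\ln d)$ times that gain for order-preserving delays. The fourth-root bound is the central result. It rests on an inequality for measurably scheduled filters (Lemma 2).
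- We deduce a frequency-domain sufficient condition for the synthesis problem of Feng *et al.* (2019).
- We prove that all these orders are optimal. For measurable delays, even the stability thresholds are optimal in order, already for scalar equations.

Section 2 sets up the problem and Section 3 states the results. Section 4 constructs the extremal examples. The upper bounds are proved in the appendices.

**Notation**

The Euclidean and spectral norms are written $|\cdot|$, and the Frobenius and nuclear norms $|\cdot|_F$ and $|\cdot|_*$. The $\mathbb L^2$ norm and its induced norm are $\|\cdot\|$, and $\|\cdot\|_{S_p}$ is the Schatten norm. We write $\hat f(\omega)=\int f(\tau)e^{-i\omega\tau}d\tau$ and $\mathsf e(s)=e^{2\pi is}$. The letter $C$ denotes absolute constants, and $\asymp$ means equality up to absolute positive factors.

## 2. Problem formulation

We study the system

$$
\begin{aligned}
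\dot x(t)&=A_1x(t)+B_1u(t)+\int_{-r(t)}^0\big[\widetilde A_2(\tau)x(t+\tau)+\widetilde B_2(\tau)u(t+\tau)\big]d\tau+D_1w(t),\\
z(t)&=C_1x(t)+B_4u(t)+\int_{-r(t)}^0\big[\widetilde C_2(\tau)x(t+\tau)+\widetilde B_5(\tau)u(t+\tau)\big]d\tau+D_2w(t)
\end{aligned}\tag{1}
$$

for almost all $t\ge0$, with a continuous initial function $\phi$ on $[-r_2,0]$. The kernels and $w$ are square-integrable, and $r:\mathbb R\to[r_1,r_2]$ is measurable, where $0\le r_1<r_2$. Under $u=Kx$, solutions exist and are unique (Hale & Verduyn Lunel, 1993, Chapter 6).

Let $\mathsf s(z,w)=z^\top J_1z+2z^\top J_2w+w^\top J_3w$ with $J_1\preceq0$, extended to complex vectors as a Hermitian form.

**Definition 1.** The closed loop is *dissipative* over a class of delays if there is $\beta$ such that $\int_0^T\mathsf s(z,w)dt\ge-\beta\|\phi\|_\infty^2$ for all $T\ge0$, all $\phi$ and $w$, and all delays in the class.

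This is the integral notion of Willems (1972), with a quadratic bound on the available storage. No differentiability of the storage is asserted.

### 2.1. *The closed loop as an interconnection*

Put $h=r_2-r_1$ and $\rho=r-r_1$. Choose constant matrices $E_1,E_2,F$ and a real matrix kernel $k\in\mathbb L^2[0,h]$ with

$$
\begin{bmatrix}\widetilde A_2&\widetilde B_2\\ \widetilde C_2&\widetilde B_5\end{bmatrix}(-r_1-\tau)=\begin{bmatrix}E_1\\E_2\end{bmatrix}k(\tau)F .
$$

The outer factors can always be taken to be identities. Define

$$
(\Delta_\rho v)(t)=\int_0^{\rho(t)}k(\tau)v(t-\tau)d\tau ,
$$

an operator on $\mathbb L^2(\mathbb R)$ of norm at most $\int|k|$. Under $u=Kx$, system (1) is the interconnection of $p=\Delta_\rho v$ with the constant-delay system

$$
\begin{aligned}
\dot x&=(A_1+B_1K)x+\int_{-r_1}^0(\widetilde A_2+\widetilde B_2K)(\tau)x(t+\tau)d\tau+E_1p+D_1w,\\
z&=(C_1+B_4K)x+\int_{-r_1}^0(\widetilde C_2+\widetilde B_5K)(\tau)x(t+\tau)d\tau+E_2p+D_2w,\\
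v&=F\begin{bmatrix}I\\K\end{bmatrix}x(t-r_1).
\end{aligned}\tag{2}
$$

Let $\mathbf T$ be its transfer matrix from $(p,w)$ to $(v,z)$, and $\mathbf T_{vp}$ the block from $p$ to $v$. The simplest case, with $\mathbf T_{vp}(s)=1/(s+1)$, is the scalar equation

$$
\dot x(t)=-x(t)+\int_0^{\rho(t)}k(\tau)x(t-\tau)d\tau .\tag{3}
$$

### 2.2. *Gains and kernel classes*

The frozen frequency responses and the constant-delay gain are

$$
S_k(a,\omega)=\int_0^ak(\tau)e^{-i\omega\tau}d\tau,\qquad \gamma_c=\sup_{a\in[0,h],\ \omega\in\mathbb R}|S_k(a,\omega)| .
$$

Call $\rho$ *order-preserving* if $t-\rho(t)$ is nondecreasing. This covers sample-and-hold delays and Lipschitz delays with $\dot\rho\le1$. Let $\gamma_o$ and $\gamma_m$ be the suprema of $\|\Delta_\rho\|$ over order-preserving and over measurable $\rho:\mathbb R\to[0,h]$, respectively. Then $\gamma_c\le\gamma_o\le\gamma_m$.

**Definition 2.** A kernel has *order at most $d$* if $k(\tau)=C_0e^{M\tau}B_0$ on $[0,h]$ with $M\in\mathbb R^{d\times d}$, not necessarily Hurwitz. The *time–bandwidth product* of a nonzero $\mathbb L^2$ kernel is

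$$
\kappa=\frac{h}{\gamma_c^2}\left|\int_0^hk(\tau)^\top k(\tau)d\tau\right| .
$$

The Cauchy–Schwarz inequality gives $\kappa\ge1$. The finite-order kernels are the exponential polynomials, which form the class used by Feng & Nguang (2016).

## 3. Main results

**Theorem 1.** *Let $k\in\mathbb L^2[0,h]$ be a nonzero real matrix kernel of any size. Then*

$$
\gamma_m\le\Big(\frac73+\frac2\pi\ln\kappa\Big)\gamma_c .\tag{4}
$$

*If $k$ has order at most $d$, then also*

$$
\gamma_m\le125\,d^{1/4}\gamma_c,\tag{5}
$$

$$
\gamma_o\le C\ln(2d)\,\gamma_c .\tag{6}
$$

*Proof.* The proof is in Appendix B. ∎

The next theorem applies these bounds through the standard argument for integral quadratic constraints (Megretski & Rantzer, 1997).

**Theorem 2.** *Let $\Gamma\ge\gamma_m$, for instance the bound (4), or (5) for a kernel of finite order. Suppose that $K$ makes (2) exponentially stable. Suppose also that there are $\lambda,\epsilon>0$ such that*

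$$
\lambda\big(\Gamma^2|v|^2-|p|^2\big)-\mathsf s(z,w)\le-\epsilon\big(|p|^2+|w|^2\big),\qquad \begin{bmatrix}v\\z\end{bmatrix}=\mathbf T(i\omega)\begin{bmatrix}p\\w\end{bmatrix},\tag{7}
$$

*for all real $\omega$ and complex $p,w$. Then (1) with $u=Kx$ is dissipative and, for $w=0$, exponentially stable, uniformly over all measurable delays. If only $\Gamma\ge\gamma_o$, the same holds over order-preserving delays. For stability alone, (7) can be replaced by $\Gamma\|\mathbf T_{vp}\|_\infty<1$.*

*Proof.* Fix a closed-loop solution and $T>0$. Let $p_T,w_T$ be the truncations of $p,w$ to $[0,T]$. Drive (2) from $\phi$ with these inputs. The outputs $\bar v,\bar z$ agree with $v,z$ on $[0,T]$, and their free parts have $\mathbb L^2$ norm $O(\|\phi\|_\infty)$. Plancherel's theorem, (7) and Young's inequality give

$$
\int_0^\infty\big[\lambda(\Gamma^2|\bar v|^2-|p_T|^2)-\mathsf s(\bar z,w_T)\big]dt\le-\frac\epsilon2\|p_T\|^2+\beta_1\|\phi\|_\infty^2 .
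$$

The integrand is nonnegative for $t>T$, since $J_1\preceq0$. Causality gives $\|p_T\|^2\le\Gamma^2\int_{-h}^T|v|^2dt$, and $v$ is determined by $\phi$ on $[-h,0]$. Hence

$$
\frac\epsilon2\|p_T\|^2\le\int_0^T\mathsf s(z,w)dt+\beta\|\phi\|_\infty^2 ,
$$

with $\beta$ independent of the solution and of $T$. This proves dissipativity.

If $w=0$, then $\mathsf s\le0$. So $p$, and by (2) also $x$ and $\dot x$, have $\mathbb L^2[0,\infty)$ norms $O(\|\phi\|_\infty)$. For the histories $x_t$ it follows that, for some $\beta_2$,

$$
\sup_{t\ge0}\|x_t\|_\infty^2+\int_0^\infty\|x_t\|_\infty^2dt\le\beta_2\|\phi\|_\infty^2 .
$$

Both delay classes are shift invariant, so $t\|x_t\|_\infty^2\le\beta_2\int_0^t\|x_s\|^2_\infty ds\le\beta_2^2\|\phi\|_\infty^2$. The norm therefore halves in a fixed time, which proves exponential stability. The last assertion is the case in which $z$ and $w$ are absent. ∎

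**Remark 1.** The number $\Gamma$ does not depend on $K$. For $r_1=0$ and an $\mathbb L^2$ gain objective, finding $K$ and $\lambda$ is the standard convex state feedback problem with one norm-bounded uncertainty (Boyd *et al.*, 1994). Its size does not depend on $d$ or $\kappa$.

**Theorem 3.**

*(a) For every sufficiently large $d$, there are a scalar kernel of order at most $d$ with $\gamma_c\le Cd^{-1/4}$, and a periodic measurable $\rho$, for which (3) has a nonzero periodic solution.*

*(b) For every sufficiently large $\bar\kappa$, the same conclusion holds for a continuous scalar kernel with $\kappa\le\bar\kappa$ and $\gamma_c\le C/\ln\bar\kappa$.*

*(c) For every $\mu\in(0,1]$ there is $c_\mu>0$ with the following property. For all $d$ large enough in terms of $\mu$, there are a nonzero matrix kernel with order and time–bandwidth product at most $d$, and a $\mu$-Lipschitz delay $\rho$, such that $\|\Delta_\rho\|\ge c_\mu(\ln d)\gamma_c$.*

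*Proof.* The three constructions are in Section 4. ∎

**Corollary 1.** *For $d,\bar\kappa\ge2$, the suprema over all interval lengths and all nonzero matrix kernels in each class are as follows.*

| Kernel class | $\sup\gamma_o/\gamma_c$ | $\sup\gamma_m/\gamma_c$ |
|---|---|---|
| order at most $d$ | $\asymp\ln d$ | $\asymp d^{1/4}$ |
| $\kappa\le\bar\kappa$ | $\asymp\ln\bar\kappa$ | $\asymp\ln\bar\kappa$ |

*Moreover, let $\delta^*$ be the supremum of those $\delta$ for which exponential stability of (2) and $\gamma_c\|\mathbf T_{vp}\|_\infty<\delta$ imply exponential stability under all measurable delays, for every system with a kernel in the class. Then $\delta^*\asymp d^{-1/4}$ for the first class and $\delta^*\asymp1/\ln\bar\kappa$ for the second.*

*Proof.* By Theorem 2, a nonzero periodic solution of (3) forces $\gamma_m\ge1$. Theorems 1–3 now give all assertions for large $d$ and $\bar\kappa$. For the remaining values, note that the ratios are at least one. Also $\delta^*\le1$, because $x\equiv1$ solves (3) with $k\equiv1$ and $\rho\equiv h=1$. ∎

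**Remark 2.** In Theorem 3(a) and (b), every frozen system is stable with a loop gain that tends to zero. Thus no fixed gain margin at constant delays guarantees stability under measurable delays.

### 3.1. *A comment on the existing matrix inequalities*

For (3), Theorem 1 of Feng *et al.* (2019) requires negative definiteness of

$$
2\eta^\top P\dot\eta+(Q+hR)x(t)^2-Qx(t-h)^2-\frac{R+Y}2|\xi_1+\xi_2|^2-\frac{R-Y}2|\xi_1-\xi_2|^2
$$

as a form in $x(t),x(t-h),\xi_1,\xi_2$, where $|Y|\le R$. Here $k=b^\top f$ for a vector $f$ of orthonormal functions on $[0,h]$. The variables $\xi_1,\xi_2$ stand for the integrals of $f(\tau)x(t-\tau)$ over $[0,\rho]$ and $[\rho,h]$. The vector $\eta$ consists of $x(t)$ and moments of the whole history.

Take $x(t)=x(t-h)=1$ and $\xi_1+\xi_2=\int_0^hf$, which has norm at most $\sqrt h$. If $\sqrt h\|k\|\ge|2-\int_0^hk|$, we can choose $|\xi_1-\xi_2|\le\sqrt h$ so that $b^\top\xi_1=1$. Then $\dot\eta=0$ and the form is nonnegative.

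Hence those conditions fail for every basis once $(\sqrt\kappa-1)\gamma_c\ge2$. Theorems 1 and 2 instead allow $\gamma_c$ of order $1/\ln\kappa$.

## 4. Extremal examples

The first two examples use the following way of choosing a delay.

**Lemma 1.** *Let $k$ be a continuous scalar kernel, let $x\not\equiv0$ be a smooth periodic function, and let $\alpha,L>0$. Put $y=x+\dot x/\alpha$ and $\Phi(t,a)=\int_0^ak(\tau)x(t-\tau)d\tau$. Suppose that, for every $t$,*

$$
\max_{a\in[0,h]}\Phi(t,a)\ge L|y(t)|,\qquad\min_{a\in[0,h]}\Phi(t,a)\le-L|y(t)| .\tag{8}
$$

*Then (3), with the kernel $k(\tau/\alpha)/(\alpha L)$ on $[0,\alpha h]$, has a nonzero periodic solution for some periodic measurable delay. This kernel has the same order and time–bandwidth product as $k$, and its constant-delay gain is $\gamma_c(k)/L$.*

*Proof.* By the intermediate value theorem, $\rho(t)=\min\{a:\Phi(t,a)=Ly(t)\}$ is well defined. It is periodic and lower semicontinuous, hence measurable. The function $x(t/\alpha)$ solves (3) with the delay $\alpha\rho(t/\alpha)$. The other claims follow by a change of variable. ∎

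### 4.1. *A scalar kernel of finite order*

Let $N$ be a power of two. The Rudin–Shapiro signs $\sigma_n=\pm1$ satisfy $|\sum_{n=1}^N\sigma_ne^{int}|\le\sqrt{2N}$ for all $t$ (Rudin, 1959). Take $x(t)=\sum_{n=1}^N\sigma_n\cos nt$ and $\alpha=N$. Bernstein's inequality gives $|y|\le2\sqrt{2N}$.

For $1\le j\le6N$, put $t_j=2\pi j/(3N)$ and $b_{jn}=\pm\sigma_ne^{-int_j}$, with the plus sign exactly when $j\le3N$. Put $b_{0n}=0$. For $0<\epsilon\le1/(16N)$, let $\lambda_j=\epsilon^j$, $a_j=\epsilon^{-j-1/2}$, $h=a_{6N}$, and

$$
k(\tau)=\operatorname{Re}\sum_{n=1}^N\sum_{j=1}^{6N}(b_{jn}-b_{j-1,n})\lambda_je^{(in-\lambda_j)\tau}.
$$

This kernel has order at most $12N^2$.

*Constant delays.* For $a>0$, let $\varphi_j(a,\xi)=\int_0^a\lambda_je^{-(\lambda_j+i\xi)\tau}d\tau$ and $\beta=\max(|\xi|,1/a)$. Direct integration gives

$$
|\varphi_j|\le2\lambda_j/\beta,\qquad|1-\varphi_j|\le|\xi|/\lambda_j+e^{-\lambda_ja}\le2\beta/\lambda_j .
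$$

Let $j_0$ be the number of indices with $\lambda_j\ge\beta$. Summing two geometric series shows that $\sum_j(b_{jn}-b_{j-1,n})\varphi_j$ is within $16$ of $b_{j_0n}$, so it has modulus at most $17$. When $|\xi|\ge1/2$, its modulus is at most $16\epsilon$. For each $\omega$, at most one $n$ has $|\omega-n|<1/2$. Taking real parts does not increase the gain, so $\gamma_c\le17+16N\epsilon\le18$.

*Varying delays.* Let $\xi$ be an integer and let $\epsilon\to0$. Then $\varphi_l(a_j,\xi)$ tends to $1$ if $\xi=0$ and $l\le j$, and to $0$ otherwise. Hence, uniformly in $t$,

$$
\Phi(t,a_j)\to\pm\frac12\sum_{n=1}^N\cos n(t-t_j).
$$

For each $t$ and each sign, some $t_j$ is within $\pi/(3N)$ of $t$ modulo $2\pi$, and then every cosine is at least $1/2$. For small $\epsilon$ we obtain $\max_a\Phi\ge N/5$ and $\min_a\Phi\le-N/5$. Thus (8) holds with $L=\sqrt N/15$.

Choosing the largest $N$ with $12N^2\le d$ proves Theorem 3(a). ∎

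### 4.2. *A scalar frequency-hopping kernel*

The profile $1/|\theta|$ and the ordering of frequencies by direction come from Demeter (2010) and Karagulyan (2020). Their norm estimates do not give the pointwise condition (8). We obtain it by adding a quadratic phase.

Let $N$ be a large power of two, $T=N^6$ and $P=T^2$. Fix a smooth $\psi:\mathbb R^2\to[0,1]$ that equals $1$ for $|\theta|_\infty\le1$ and $0$ for $|\theta|_\infty\ge2$. Put

$$
W(\theta)=\big(\psi(16\theta)-\psi(N\theta)\big)/|\theta| .
$$

Then $0\le W\le1/|\theta|_\infty$, and $W$ is supported in $1/N\le|\theta|_\infty\le1/8$. On $2/N\le|\theta|_\infty\le1/16$ we have $W\ge1/(2|\theta|_\infty)$. Its derivatives of any fixed order $j$ are $O(N^{j+1})$.

Extend $Y(\theta)=W(\theta)\cos\big(2\pi T(\theta_1+1)\theta_2\big)$ periodically from $[-\frac12,\frac12]^2$, and put $y(t)=Y(t/P,t)$. Let $x$ be the $P$-periodic solution of $x+\dot x/\alpha=y$, with $\alpha=4\pi T$. For $\nu\in\mathbb Z/P$, write $x_\nu$ and $y_\nu$ for the coefficients of $\mathsf e(\nu t)$.

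*Step 1: Fourier coefficients.* Let $\widetilde W(\theta_1,b)=\int W(\theta)\mathsf e(-b\theta_2)d\theta_2$. Integrating in $\theta_2$ and substituting $b=m-T\theta_1$ gives

$$
I(n,m):=\int W(\theta)\,\mathsf e(T\theta_1\theta_2-n\theta_1-m\theta_2)d\theta=\frac{\mathsf e(-nm/T)}T\int\widetilde W\Big(\frac{m-b}T,b\Big)\mathsf e\Big(\frac{nb}T\Big)db .
$$

Since $|\partial_1\widetilde W|\le CN^5(1+|b|)^{-3}$, replacing $m-b$ by $m$ changes the last integral by $O(1/N)$. Fourier inversion then gives, uniformly in $n$ and $m$,

$$
T|I(n,m)|=W(m/T,n/T)+O(1/N).
$$

Let $2T/N\le|(n,m)|_\infty\le T/16$ and $\nu=\nu(n,m):=T+m+n/P$. The Fourier coefficients of $Y$ satisfy

$$
Y_{n,T+m}=\tfrac12I(n,m)+\tfrac12\overline{I(-n,-2T-m)},\qquad y_\nu=\sum_{l\in\mathbb Z}Y_{n+lP,\,T+m-l}.
$$

The conjugated term is $O(1/(NT))$, by the support of $W$. The terms with $l\ne0$ total $O(N/T^2)$, because two integrations by parts give $|Y_{n',m'}|\le CNT^2/n'^2$. Also $|x_\nu|\ge|y_\nu|/2$, since $0<\nu\le2T$. For large $N$ we conclude that

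$$
|x_{\nu(n,m)}|\ge\frac1{16\,|(n,m)|_\infty}.\tag{9}
$$

*Step 2: large partial sums.* List the terms $n^{-1}\mathsf e(\nu(n,m)t)$ with $2T/N\le n\le T/32$ and $|m|\le2n$ in nondecreasing order of $m/n$.

Suppose $y(t)\ne0$, and let $\theta\in\operatorname{supp}W$ be congruent to $(t/P,t)$ modulo $\mathbb Z^2$. If $|\theta_1|\le|\theta_2|$, the partial sum over $m/n\le-\theta_1/\theta_2$ equals

$$
\frac{\mathsf e(Tt)}{\mathsf e(\theta_2)-1}\sum_n\frac{\mathsf e(\delta_n\theta_2)-\mathsf e\big(n(\theta_1-2\theta_2)\big)}n,
$$

where $\delta_n=\lfloor-n\theta_1/\theta_2\rfloor+1+n\theta_1/\theta_2\in(0,1]$. The first exponentials contribute a real part of at least $\ln(N/64)/\sqrt2$ to the sum. The second contribute at most $1$ in modulus, by Abel summation and $1/N\le|\theta_1-2\theta_2|\le3/8$.

Since $|y(t)|\le1/|\theta_2|$, this partial sum has modulus at least $|y(t)|\ln N/10$ for large $N$. If $|\theta_2|\le|\theta_1|$, the same holds for a second list, in which $\nu(m,n)$ replaces $\nu(n,m)$.

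For each list and each $\zeta\in\{\pm1,\pm i\}$, write out the list multiplied by $\zeta$ and then the list multiplied by $-\zeta$. Concatenate these to get a sequence $c_l\mathsf e(\nu_lt)$, $1\le l\le J$, with $J\le CT^2$. Each frequency occurs at most $16$ times, and $|c_l/x_{\nu_l}|\le32$ by (9). With $L=\ln N/15$, for every $t$ some partial sum has real part at least $L|y(t)|$, and another has real part at most $-L|y(t)|$. The empty sum is allowed.

*Step 3: the kernel.* Let $\varpi(\tau)=P^{-1}\max(1-|\tau|/P,0)$, $h=2JP$, and

$$
k(\tau)=\operatorname{Re}\sum_{l=1}^J\frac{c_l}{x_{\nu_l}}\,\varpi\big(\tau-(2l-1)P\big)\,\mathsf e(\nu_l\tau).
$$

The $P$-periodization of $\varpi$ is $1/P$. Therefore $\Phi(t,2jP)=\operatorname{Re}\sum_{l\le j}c_l\mathsf e(\nu_lt)$, and (8) holds.

Next, $\hat\varpi\ge0$ and $\sum_{\nu\in\mathbb Z/P}\hat\varpi(\omega-2\pi\nu)=1$. A constant delay cuts at most one window, so $\gamma_c\le32(16+1)$.

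Finally, $h\|k\|^2\le CJ^2$. Since $|x_{\nu_1}|\le N$, we also have $\gamma_c\ge|S_k(2P,2\pi\nu_1)|=|c_1/x_{\nu_1}|/2\ge1/(2TN)$. Hence $\kappa\le N^{39}$ for large $N$.

Lemma 1, with the largest $N$ such that $N^{39}\le\bar\kappa$, proves Theorem 3(b). ∎

### 4.3. *A matrix kernel with a slow ramp delay*

This example uses the classical logarithmic growth of the triangular part of the Hilbert matrix (Kwapień & Pełczyński, 1970).

Fix an integer $q\ge1/\mu$ and a large even $N$. Let $H$ be the $N\times N$ matrix with $H_{nm}=1/(n-m)$ off the diagonal and zero on it. Hilbert's inequalities state that $H$ and $[1/(i+j+1)]_{i,j\ge0}$ have norms at most $\pi$. Let $\varphi$ be the symmetric tent function on $[0,1]$ with integral one. Put

$$
k_{nm}(\tau)=H_{nm}\varphi(\tau-\tau_{nm}),\qquad\tau_{nm}=qN+(q+1)n-qm,\qquad h=(2q+1)N .
$$

*Constant delays.* Let $a\in[j,j+1]$ with $j$ an integer, and put $n_0=j-qN$. There is at most one entry with $\tau_{nm}=j$ in each row and column, so these entries contribute at most $1$ to $|S_k(a,\omega)|$.

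Up to diagonal unitary factors and the scalar $\hat\varphi(\omega)$, the rest of $S_k(a,\omega)$ is $H$ restricted to $q(n-m)<n_0-n$. This differs from $H$ restricted to the rows $n<n_0$ only where $n\ne m$ and $q|n-m|\ge|n-n_0|$. At those entries,

$$
|H_{nm}|\le\frac{2q+2}{|n-n_0|+|m-n_0|+1}.
$$

Hence $\gamma_c\le1+\pi+2\pi(2q+2)\le30q$. Also $\gamma_c\ge|H|\ge1$.

*The ramp.* Let $\rho(t)=qN+(t-qN)/(q+1)$, clipped to $[0,h]$. Let the $m$th component of $v$ be the indicator of $[qm-1,qm+1]$, so that $\|v\|^2=2N$.

Suppose $0\le t-qN-(q+1)n\le1$. In row $n$, the interval $[0,\rho(t)]$ contains the whole pulse for $m>n$ and none of it for $m<n$. The $n$th component of $\Delta_\rho v(t)$ is therefore $-\sum_{j=1}^{N-n}1/j$. Using the rows $n\le N/2$ gives $\|\Delta_\rho\|\ge\frac12\ln(N/2)$.

*Finite order.* The entries of $k$ are $4$-Lipschitz. By Jackson's theorem, polynomials of degree $D$ approximate them uniformly within $Ch/D$. With $D=O(h^2N)$ we obtain a polynomial kernel $k'$ with $\int|k-k'|\le1/2$ and entries bounded by $3$. This changes every gain by at most $1/2$. The order and the time–bandwidth product of $k'$ are at most $Cq^2N^4$.

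Choosing the largest even $N$ with $Cq^2N^4\le d$ proves Theorem 3(c). ∎

## 5. Conclusion

Frozen frequency responses control the gain of a time-varying distributed delay, and Corollary 1 gives the exact order of the loss. For kernels of order $d$, the loss is logarithmic for order-preserving delays and grows to $d^{1/4}$ for measurable ones.

Optimality here is over classes of systems, and (7) is not claimed to be necessary for an individual plant. The constant in (5) is far from optimized, and (4) will often be the better numerical bound. We have not determined whether the logarithm for order-preserving delays is needed for scalar kernels.

## Appendix A. Three lemmas

For a matrix function $S$, define the rectangular increment

$$
S([a,b]\times[\omega,\omega'])=S(b,\omega')-S(a,\omega')-S(b,\omega)+S(a,\omega).
$$

The two-parameter quadratic variation is given by $\operatorname{Var}(S)^2=\sup\sum_{i,j}|S(I_i\times\Omega_j)|_F^2$. The supremum runs over finite families $\{I_i\}$ and $\{\Omega_j\}$ of compact intervals, each family having disjoint interiors.

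The first lemma uses piecewise constant approximation, in the spirit of Birman & Solomyak (1977).

**Lemma 2.** *Let $S$ be a continuous matrix function on $[0,h]\times\mathbb R$ with $|S|\le\gamma$ and $\operatorname{Var}(S)\le V$, where $V\ge\gamma>0$. Let $\rho:\mathbb R\to[0,h]$ be measurable, and let $v\in\mathbb L^2$ have a compactly supported Fourier transform. Then*

$$
t\mapsto\frac1{2\pi}\int S(\rho(t),\omega)\hat v(\omega)e^{i\omega t}d\omega
$$

*has $\mathbb L^2$ norm at most $7\sqrt{\gamma V}\,\|v\|$.*

*Proof.* Normalize $\|v\|=1$, and take a compactly supported $y$ with $\|y\|=1$. The measures $\mathsf P=|y|^2dt$ and $\mathsf Q=|\hat v|^2d\omega/(2\pi)$ are atomless probability measures. Let $\mathcal H$ be the matrix-valued space $\mathbb L^2(\mathsf P\otimes\mathsf Q)$ with the Frobenius norm. By compactness of the supports,

$$
\Lambda(g)=\frac1{2\pi}\iint y(t)^*g(t,\omega)\hat v(\omega)e^{i\omega t}d\omega\,dt
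$$

is continuous on $\mathcal H$. We must bound $\Lambda(s)$ for $s(t,\omega)=S(\rho(t),\omega)$.

By repeated halving, choose nested partitions $\mathcal B_\ell$ of the frequency axis into $2^\ell$ intervals of equal $\mathsf Q$-measure. Choose also nested partitions $\mathcal A_\ell$ of the time axis into $2^\ell$ sets of equal $\mathsf P$-measure, such that the values of $\rho$ on each set do not exceed those on later sets. To do so, split each set at a median of $\rho$, dividing the level set if necessary. Let $\mathsf E_\ell$ and $\mathsf F_\ell$ be the conditional expectations over $\mathcal A_\ell$ and $\mathcal B_\ell$. They are commuting orthogonal projections on $\mathcal H$.

Suppose $g=g_i(\omega)$ on the $i$th set of $\mathcal A_\ell$. Plancherel's theorem and the Cauchy–Schwarz inequality give

$$
|\Lambda(g)|\le\sum_i2^{-\ell/2}\Big(\int|g_i|^2d\mathsf Q\Big)^{1/2}\le2^{\ell/2}\Big(\iint|g|^2d\mathsf P\,d\mathsf Q\Big)^{1/2}.\tag{A.1}
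$$

The final bound also holds if $g=g_j(t)$ on the $j$th interval of $\mathcal B_\ell$. Indeed, $\Lambda(g)$ is then the sum of the inner products of $g_j^*y$ with the corresponding frequency components of $v$, each of norm $2^{-\ell/2}$.

Put $R_\ell=(I-\mathsf E_\ell)(I-\mathsf F_\ell)s$. Draw two points $t_i,t_i'$ from each time cell and two points $\omega_j,\omega_j'$ from each frequency cell, independently and with the conditional distributions. The mixed difference of $s$ at these points equals that of $R_\ell$, whose four terms are mutually orthogonal. Consequently,

$$
4\|R_\ell\|_{\mathcal H}^2=4^{-\ell}\,\mathbb E\sum_{i,j}\big|s(t_i,\omega_j)-s(t_i',\omega_j)-s(t_i,\omega_j')+s(t_i',\omega_j')\big|_F^2\le4^{-\ell}V^2 .
$$

The inequality holds because the intervals with endpoints $\rho(t_i),\rho(t_i')$ have disjoint interiors, as do those with endpoints $\omega_j,\omega_j'$.

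Since the partitions are nested,

$$
R_\ell-R_{\ell+1}=\mathsf E_{\ell+1}R_\ell+\mathsf F_{\ell+1}(I-\mathsf E_{\ell+1})R_\ell .
$$

The squared norms of the two terms add up to at most $\|R_\ell\|_{\mathcal H}^2$. So (A.1) gives

$$
|\Lambda(R_\ell-R_{\ell+1})|\le2^{(\ell+1)/2}\sqrt2\,\|R_\ell\|_{\mathcal H}\le2^{-\ell/2}V .
$$

Also $s-R_\ell=\mathsf E_\ell s+\mathsf F_\ell(I-\mathsf E_\ell)s$, and these terms have spectral norms at most $\gamma$ and $2\gamma$. As $R_\ell\to0$ in $\mathcal H$, we obtain for every $\ell\ge0$

$$
|\Lambda(s)|\le3\gamma\,2^{\ell/2}+(2+\sqrt2)V2^{-\ell/2}.
$$

Choosing $V/\gamma\le2^\ell<2V/\gamma$ makes this at most $7\sqrt{\gamma V}$. ∎

For a kernel $g$ on $[0,\infty)$, let $H_g$ be the Hankel operator on $\mathbb L^2[0,\infty)$ with integral kernel $g(t+t')$. It satisfies $\|H_g\|\le\sup|\hat g|$.

**Lemma 3.** *Let $g\in\mathbb L^2[0,\infty)$ be a real matrix kernel with compact support. If $|\hat g|\le\gamma$ and $\|H_g\|_{S_1}\le\nu$, then $\operatorname{Var}(S_g)\le25\sqrt{\gamma\nu}$.*

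*Proof.* First,

$$
\int_0^\infty\tau|g(\tau)|_F^2d\tau=\|H_g\|_{S_2}^2\le\gamma\nu .\tag{A.2}
$$

Let $G$ be the Laplace transform of $g$, so that $|G|\le\gamma$ in the right half-plane. We next show that

$$
\iint_{\sigma>0}|G''(\sigma+i\omega)|_*\,d\sigma\,d\omega\le3\pi\nu .\tag{A.3}
$$

This is one direction of the known description of nuclear Hankel operators (Peller, 2003, Chapter 6).

Take a Schmidt expansion $g(t+t')=\sum_ls_lu_l(t)w_l(t')^\top$, and let $U_l,W_l$ be the Laplace transforms of the unit vectors $u_l,w_l$. Integration against $tt'e^{-(\sigma+i\omega)(t+t')}$ gives $G'''=-6\sum_ls_lU_l'(W_l')^\top$. By Plancherel's theorem, $\iint\sigma|U_l'|^2=\iint\sigma|W_l'|^2=\pi/2$. Hence $\iint\sigma|G'''|_*\le3\pi\nu$. Integrating $G'''$ horizontally from $+\infty$ proves (A.3).

Now fix families $\{[a_i,b_i]\}$ and $\{[\omega_j,\omega_j']\}$ of nondegenerate intervals. Define a seminorm by $[f]^2=\sum_j|\hat f(\omega_j')-\hat f(\omega_j)|_F^2$. We must bound $\sum_i[g1_{[a_i,b_i]}]^2$.

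For real $\alpha,\beta$ one has $|\alpha-\beta|^2\le2\big|\alpha|\alpha|-\beta|\beta|\big|$. Thus the squared increment of a smooth real function $\varphi$ over an interval is at most $4\int|\varphi\varphi'|$ over that interval. Apply this to the real and imaginary parts of the entries of $\hat f$. For compactly supported $f\in\mathbb L^2$ and any $a>0$, it gives

$$
[f]^2\le8\pi\Big(\int|f|_F^2\int\tau^2|f|_F^2\Big)^{1/2}\le4\pi\int\Big(\frac a\tau+\frac\tau a\Big)\tau|f(\tau)|_F^2d\tau .\tag{A.4}
$$

*Short intervals.* By (A.4) with $a=a_i$ and by (A.2), the intervals with $b_i\le2a_i$ contribute at most $10\pi\gamma\nu$ in total.

*Long intervals.* For $b_i>2a_i$, put $\psi(u)=1_{[0,1]}(u)-e^{-u}$ and write, almost everywhere,

$$
1_{[a_i,b_i]}(\tau)=\psi(\tau/b_i)-\psi(\tau/a_i)+\big(e^{-\tau/b_i}-e^{-\tau/a_i}\big).\tag{A.5}
$$

Terms containing $a_i$ are omitted if $a_i=0$.

The function $(u+1/u)\psi(u)^2$ is at most $2u$ for $u\le1$ and at most $1/u$ for $u>1$. Its sum along any positive sequence with successive ratios at least two is therefore at most $6$. The positive left endpoints of the long intervals form such a sequence, and so do their right endpoints. By (A.4) and (A.2), each of the first two terms of (A.5) contributes a sum of squares of at most $24\pi\gamma\nu$.

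The last term of (A.5) produces, up to sign, the increments $X_{ij}$ of $G(\sigma+i\omega)$ over the non-overlapping rectangles $[1/b_i,1/a_i]\times[\omega_j,\omega_j']$. We have $|X_{ij}|\le4\gamma$, and $\sum|X_{ij}|_*\le3\pi\nu$ by (A.3). Since $|X|_F^2\le|X|\,|X|_*$, it follows that $\sum|X_{ij}|_F^2\le12\pi\gamma\nu$.

Minkowski's inequality now gives

$$
\operatorname{Var}(S_g)^2\le\big[10+(2\sqrt{24}+\sqrt{12})^2\big]\pi\gamma\nu\le625\,\gamma\nu .\qquad∎
$$

**Lemma 4.** *If $k$ has order at most $d$ on $[0,h]$, there is a compactly supported $g\in\mathbb L^2[0,\infty)$ with $g=k$ on $[0,h/2]$, $|\hat g|\le\gamma_c$ and $\|H_g\|_{S_1}\le6d\gamma_c$.*

*Proof.* Let $\chi=(6/h)\,1_{[-7h/12,\,7h/12]}*1_{[-h/12,\,h/12]}$ and $g=\chi k$, extended by zero. On $[0,\infty)$, the function $\chi$ is the average of $1_{[0,a]}$ over $a\in[h/2,2h/3]$. This gives the first two properties.

The support of $g(t+t')$ is covered by the disjoint rectangles $[0,2h/3]\times[0,h/3]$ and $[0,h/3]\times(h/3,2h/3]$. On each of them $t+t'\le h$, so $k(t+t')=C_0e^{Mt}e^{Mt'}B_0$ defines an operator of rank at most $d$. This operator is a compression of $H_{k1_{[0,h]}}$, so its norm is at most $\gamma_c$ and its nuclear norm at most $d\gamma_c$.

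By Plancherel's theorem and the Cauchy–Schwarz inequality, $\chi(t+t')=\int e^{i\xi t}e^{i\xi t'}m(\xi)d\xi$ with $\int|m|\le\sqrt7$. Multiplying an integral kernel by $e^{i\xi t}e^{i\xi t'}$ preserves its singular values. Hence $\|H_g\|_{S_1}\le2\sqrt7\,d\gamma_c\le6d\gamma_c$. ∎

## Appendix B. Proof of Theorem 1

**Proof of (4).** We use the classical device of completing a partial sum by expanding its cutoff in a Fourier series. Let $\|v\|=1$ and

$$
y_j(t)=\int_0^h\mathsf e(j\tau/h)k(\tau)v(t-\tau)d\tau .
$$

Then $\|y_j\|\le\gamma_c$, and Parseval's identity in $\tau$ gives $\sum_j\|y_j\|^2\le\kappa\gamma_c^2$.

For every $a$, the Fourier coefficients of $1_{[0,a]}$ on $[0,h]$ are bounded by $1$ for $j=0$ and by $1/(\pi|j|)$ otherwise. Therefore $|\Delta_\rho v|\le|y_0|+\sum_{j\ne0}|y_j|/(\pi|j|)$ almost everywhere. Splitting the sum at $|j|=J$ gives

$$
\|\Delta_\rho v\|\le\gamma_c\Big(1+\frac2\pi(1+\ln J)+\frac1\pi\sqrt{2\kappa/J}\Big).
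$$

Take $J=\lceil\kappa/2\rceil\le\kappa$ and use $1+4/\pi<7/3$.

**Proof of (5).** Suppose first that $\rho\le h/2$, and take $g$ from Lemma 4. On $[0,h/2]\times\mathbb R$ we have $S_k=S_g$, and Lemma 3 bounds its variation by $V=25\sqrt{6d}\,\gamma_c$. Lemma 2 and density give

$$
\|\Delta_\rho\|\le35(6d)^{1/4}\gamma_c\le55\,d^{1/4}\gamma_c .\tag{B.1}
$$

For general $\rho$, put

$$
\tilde k(\tau)=k(h-\tau),\qquad\tilde\rho(t)=\min\{h-\rho(-t),\,h/2\},\qquad\tilde v(t)=v(-t-h).
$$

The kernel $\tilde k$ has order at most $d$ and constant-delay gain at most $2\gamma_c$. Denote its delay operator by $\tilde\Delta$. Whenever $\rho(t)>h/2$,

$$
(\Delta_\rho v)(t)=(\Delta_hv)(t)-(\tilde\Delta_{\tilde\rho}\tilde v)(-t).\tag{B.2}
$$

At the other times, $\Delta_\rho v=\Delta_{\min(\rho,h/2)}v$. Applying (B.1) on these two disjoint sets of times gives

$$
\|\Delta_\rho\|\le\sqrt{55^2+111^2}\;d^{1/4}\gamma_c\le125\,d^{1/4}\gamma_c .
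$$

**Proof of (6).** We use Macaev's theorem (Gohberg & Krein, 1970, Chapter III): for $2\le p<\infty$, triangular truncation of finite block operator matrices has norm at most $Cp$ on $S_p$.

If $\rho$ is order-preserving, so are $\min(\rho,h/2)$ and $\tilde\rho$. By (B.2), we may therefore assume $\rho\le h/2$ and replace $k$ by the kernel $g$ of Lemma 4. We may also assume $\rho\ge\delta>0$. Indeed, $\max(\rho,\delta)$ is order-preserving, and this replacement changes the operator by at most $\int_0^\delta|k|$.

Let $\theta(t)=t-\rho(t)$. By density, take $v$ supported in some $[t_0,\infty)$. Define

$$
t_{n+1}=\sup\{t:\theta(t)<t_n\}\in[t_n+\delta,\ t_n+h/2],\qquad I_n=(t_n,t_{n+1}).
$$

For $t\in I_n$ and $n\ge1$ we have $t_{n-1}\le\theta(t)<t_n$, and so

$$
(\Delta_\rho v)(t)=\int_{t_n}^tg(t-s)v(s)ds+\int_{I_{n-1}}1_{\{s\ge\theta(t)\}}\,g(t-s)v(s)ds .
$$

For $n=0$ only the first term is present. The first terms form a block diagonal operator of norm at most $\sup|\hat g|\le\gamma_c$.

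Without the indicator, the second term is a compression of $H_g$ up to translation and reflection. Its $S_p$ norm is therefore at most $(6d)^{1/p}\gamma_c$. If $\theta$ is a step function, inserting the indicator is a block triangular truncation. Approximating $\theta$ by step functions gives convergence in Hilbert–Schmidt norm, so in general the second term has operator norm at most $Cp(6d)^{1/p}\gamma_c$.

For different $n$, these terms have disjoint input intervals and disjoint output intervals. The same bound thus holds for their sum, and $p=\ln(8d)$ gives (6). ∎

## References

Birman, M. Sh. & Solomyak, M. Z. (1977). Estimates of singular numbers of integral operators. *Russian Math. Surveys*, 32(1), 15–89.

Bonnet, C. & Partington, J. R. (2020). $L_2$ and BIBO stability of systems with variable delays. arXiv:2003.06196.

Bourgain, J. (1989). Pointwise ergodic theorems for arithmetic sets. *Publ. Math. IHÉS*, 69, 5–45.

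Boyd, S. & Doyle, J. (1987). Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.*, 9, 1–6.

Boyd, S., El Ghaoui, L., Feron, E. & Balakrishnan, V. (1994). *Linear Matrix Inequalities in System and Control Theory*. SIAM.

Briat, C. (2017). Stability and performance analysis of linear positive systems with delays using input-output methods. arXiv:1703.00405.

Demeter, C. (2010). Singular integrals along $N$ directions in $\mathbb R^2$. *Proc. Amer. Math. Soc.*, 138, 4433–4442.

Demeter, C., Lacey, M. T., Tao, T. & Thiele, C. (2008). Breaking the duality in the return times theorem. *Duke Math. J.*, 143, 281–355.

Feng, Q. & Nguang, S. K. (2016). Stabilization of uncertain linear distributed delay systems with dissipativity constraints. *Systems Control Lett.*, 96, 60–71.

Feng, Q., Nguang, S. K. & Perruquetti, W. (2019). Dissipative stabilization of linear systems with time-varying general distributed delays (complete version). arXiv:1901.01956.

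Feng, Q., Seuret, A. & Nguang, S. K. (2022). Stability analysis and stabilization of continuous-time linear systems with distributed delays. arXiv:2204.08353.

Gohberg, I. C. & Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society.

Hale, J. K. & Verduyn Lunel, S. M. (1993). *Introduction to Functional Differential Equations*. Springer.

Kao, C.-Y. & Rantzer, A. (2007). Stability analysis of systems with uncertain time-varying delays. *Automatica*, 43, 959–970.

Karagulyan, G. A. (2020). On Weyl multipliers of the rearranged trigonometric system. arXiv:2004.01003.

Kwapień, S. & Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34, 43–68.

Malygina, V. V. (2008). On the exact boundaries of the stability domain of linear differential equations with distributed delay. *Russian Math.*, 52(7), 15–23.

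Megretski, A. & Rantzer, A. (1997). System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 42, 819–830.

Nazarov, F., Oberlin, R. & Thiele, C. (2010). A Calderón Zygmund decomposition for multiple frequencies and an application to an extension of a lemma of Bourgain. *Math. Res. Lett.*, 17; arXiv:0912.3010.

Peller, V. V. (2003). *Hankel Operators and Their Applications*. Springer.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.*, 10, 855–859.

Solomon, O. & Fridman, E. (2013). New stability conditions for systems with distributed delays. *Automatica*, 49, 3467–3475.

Willems, J. C. (1972). Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.*, 45, 321–351.
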